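# Spectral Bias with Optimal Sample Size, over Training Times Linear in the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Fang, Wu, Zhou and Gu proved that gradient descent on a two-layer ReLU network fits arbitrary labels at a geometric rate along the leading eigenfunctions of the neural tangent kernel. Their theorem needs an eigengap, bounded eigenfunctions, and at least $\lambda^{-2}\epsilon^{-2}$ samples, where $\lambda$ is the cutoff eigenvalue and $\epsilon$ the accuracy. Its width is a polynomial of high degree in the number of steps $T$. We remove both spectral assumptions and reduce the sample size to $\tilde O(\lambda^{-1}\epsilon^{-2})$, which we prove optimal. We then ask how long the conclusion lasts. Width $\tilde O(T)$ suffices for smooth activations, for ReLU with small steps, and for ReLU with constant steps on large samples of regular high-dimensional data. Width $\tilde O(T^4)$ suffices for ReLU in every case. Conversely, at unit normalized step size, width $\Omega(T)$ is necessary for both ReLU and the smooth class.

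## 1 Introduction

Neural networks tend to fit the simple components of a target before the complicated ones (Rahaman et al., 2019). Cao et al. (2019, Theorem 4.2) made this *spectral bias* rigorous without any assumption on the target. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the neural tangent kernel (NTK). Let $\mathbf V$ hold the normalized sample values of the first $r$ eigenfunctions, assumed bounded by $M$. They showed that after $T$ steps

$$n^{-1/2}\|\mathbf V^\top(\mathbf y-\hat{\mathbf y}^{(T)})\|\le 2(1-\lambda_r)^T\,n^{-1/2}\|\mathbf V^\top\mathbf y\|+\epsilon, \tag{1.1}$$

provided that the output scale is $\theta=\tilde O(\epsilon)$, and that the sample size and width satisfy

$$n\ge\tilde\Omega\big(\epsilon^{-2}\max\{(\lambda_r-\lambda_{r+1})^{-2},M^4r^2\}\big),\qquad m\ge\tilde\Omega\big(\mathrm{poly}(T,\lambda_r^{-1},\epsilon^{-1})\big).$$

Tracing the induction in their proof gives the requirement $m\gtrsim T^{14}\lambda_r^{-8}\theta^{-8}$.

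Two questions remain. How many samples does (1.1) really need? And must the width grow with $T$, when the leading components are already fitted after about $1/\lambda_r$ steps?

Our starting point is that the leading components have a short memory. It is enough to linearize the network over the last $\tilde O(1/\lambda_r)$ steps, and to know only that the earlier steps kept the weights in a small ball. The linearization of the whole trajectory need not be accurate.

We prove the following.

1. **A gap-free theorem.** The projected residual follows the population dynamics on both sides once $n\ge\tilde\Omega(\lambda_r^{-1}\epsilon^{-2})$, for all labels simultaneously. No eigengap or bound on the eigenfunctions is needed. On the uniform sphere, $\tilde O(r\epsilon^{-2})$ samples suffice.
2. **Optimality of the sample size.** Even (1.1) can fail with $c\lambda_r^{-1}\epsilon^{-2}$ samples, however wide the network is.
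3. **Width linear in the training time.** This suffices for smooth activations and in two ReLU regimes. With more samples, the guarantee extends to the test residual.
4. **Necessity of linear width.** On a two-point distribution with a constant eigengap, (1.1) fails within $O(\theta^2m)$ steps. So the dependence on $T$ cannot be removed, and ours is optimal up to logarithms for the smooth class.

For ReLU with a constant step and an arbitrary distribution, we do not determine the exponent of $T$. We show that it lies between $1$ and $4$.

## 2 Related Work

The NTK is due to Jacot et al. (2018). Arora et al. (2019) decomposed the residual along eigenvectors of the Gram matrix, and Su and Yang (2019) treated targets close to a leading eigenspace. The closest successors of (1.1) are by Bowman and Montúfar (2022a,b). They control the test residual for smooth activations under gradient flow, and their second paper covers deep networks, which we do not. The table omits logarithms and confidence parameters. It takes $\theta$ constant and writes $\lambda=\lambda_r$.

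| Result | Setting | Width | Sample size |
|---|---|---|---|
| Cao et al. | ReLU, training | $T^{14}\lambda^{-8}\,\mathrm{poly}(1/\epsilon)$ | $(\mathrm{gap}^{-2}+M^4r^2)\epsilon^{-2}$ |
| Bowman–Montúfar (a) | smooth, test | $dT^2\lambda^{-2}\epsilon^{-2}$ | $mdT^2\lambda^{-2}\epsilon^{-2}$ |
| Bowman–Montúfar (b) | smooth, test, fixed $d$ | $T^4\lambda^{-4}\epsilon^{-4}$ | $T^2\lambda^{-4}\epsilon^{-4}$ |
| Theorem 4.1 | ReLU, training | $T\lambda^{-3}\epsilon^{-6}$, plus $T^4$ in case (R1) | $\lambda^{-1}\epsilon^{-2}$ |
| Theorem 4.1 | smooth, training | $T\lambda^{-1}\epsilon^{-2}$ | $\lambda^{-1}\epsilon^{-2}$ |
| Corollary 4.2 | smooth, test | $T\lambda^{-1}\epsilon^{-2}$ | $Trd\,\epsilon^{-2}$ |

Other work compares the entire network with a kernel method. Sharpening Chizat et al. (2019), Boix-Adserà and Littwin (2023) showed that the worst-case linearization error of a smooth model has order $T/\alpha$. Here $\alpha=\theta\sqrt m$, so that route needs $m\gtrsim T^2$. We use the path-length argument of these two papers, and Lemma B.4 is a discrete-time relative of the propagator estimate in the second. Nguyen and Mücke (2023) and Zhou et al. (2026) obtain minimax risk rates under regularity assumptions on the target. The latter paper treats smooth deep networks of width at least $dT^4$.

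Several other tools are borrowed. The damping of errors along leading eigenfunctions is central to Bowman and Montúfar (2022a). Regularized covariance concentration comes from kernel regression (Caponnetto and De Vito, 2007). We count sign changes as in Allen-Zhu et al. (2019), use a discrete form of the balance law of Du et al. (2018), and pass to a nonsmooth flow as in Davis et al. (2020).

Our lower bound on the width uses progressive sharpening (Cohen et al., 2021), which Yoo et al. (2025) relate to ill-conditioned data in linear networks. Sharpening alone does not prove failure, because a trajectory might stay near an unstable state, possibly helped by switching ReLUs. We rule this out by comparing volume growth with the number of switching histories. This is a finite-time version of the measure-zero arguments of Lee et al. (2016), in the spirit of data-rate bounds in control theory (Tatikonda and Mitter, 2004).

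## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants that may change between lines. For a sequence, $\Delta z_t=z_{t+1}-z_t$.

### 3.2 Problem Setup

The inputs $x_1,\dots,x_n$ are i.i.d. from a distribution $\tau$ on $\mathbb S^d$, and $|y_i|\le1$. The network is

$$\hat y_W(x)=\frac{\alpha}{m}\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad \alpha=\theta\sqrt m,$$

with independent initial weights $a_j\sim N(0,1)$ and $w_j\sim N(0,2I)$. With $e_i=y_i-\hat y_W(x_i)$, one step of gradient descent is

$$\Delta a_j=\frac{h}{\alpha n}\sum_i e_i\,\sigma(w_j\cdot x_i),\qquad \Delta w_j=\frac{h\,a_j}{\alpha n}\sum_i e_i\,\sigma'(w_j\cdot x_i)\,x_i .$$

For ReLU, with $\sigma'(0)=0$, this is Algorithm 1 of Cao et al., with weights multiplied by $\sqrt m$ and $h=2\eta m\theta^2$ for their step size $\eta$. The factor $1-\lambda_r$ in (1.1) corresponds to $h=1$. The normalized residual at step $t$ is $u_t=n^{-1/2}(e_i)_{i\le n}$.

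### 3.3 Neural Tangent Kernel

With $w\sim N(0,2I)$, the NTK is

$$\kappa(x,x')=(x\cdot x')\,\mathbb E[\sigma'(w\cdot x)\sigma'(w\cdot x')]+\mathbb E[\sigma(w\cdot x)\sigma(w\cdot x')].$$

For ReLU it equals $3/2$, $1/\pi$ and $0$ when $x\cdot x'$ is $1$, $0$ and $-1$. We call $\sigma$ *smooth* if it is $C^2$, if $|\sigma(0)|,|\sigma'|,|\sigma''|\le1$, and if $\kappa(x,x)\le3/2$. Every $C^2$ activation with bounded first and second derivatives qualifies after multiplication by a constant.

### 3.4 Integral Operator

Let $(\lambda_i,\phi_i)$ be the eigenpairs of the integral operator of $\kappa$ on $L^2(\tau)$, with $\lambda_i>0$ decreasing and $\phi_i$ orthonormal. Mercer's theorem gives $\kappa(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$ on the support of $\tau$. Fix any index $r$, possibly inside a multiple eigenvalue, and set

$$\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r),\qquad \mathbf V=n^{-1/2}(\phi_k(x_i))_{i\le n,\,k\le r},\qquad \lambda=\min\{\lambda_r,\tfrac12\}.$$

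The sample size is governed by the effective dimension

$$\mathcal N=\sup_{x\in\operatorname{supp}\tau}\sum_i\frac{\lambda_i\phi_i(x)^2}{\lambda_i+\lambda},\qquad \frac r2\le\mathcal N\le\frac3{2\lambda}.$$

## 4 Main Results

### 4.1 Convergence Analysis of Gradient Descent

**Theorem 4.1.** Let $\epsilon,\delta\in(0,1/2)$, $\theta,h\in(0,1]$ and $H\ge1/\lambda$. Put $\ell=\log\frac1{\lambda\epsilon\delta}$ and $L=\ell+\log m$. Suppose that

$$n\ge C\ell^4\mathcal N\epsilon^{-2}, \tag{4.1}$$

and that (S) or (R) holds.

- **(S)** $\sigma$ is smooth and $\theta^2m\ge CL^4H(\lambda^{-1}\epsilon^{-2}+\theta^{-2})$.
- **(R)** $\sigma$ is ReLU, $\theta^2m\ge CL^{10}H\lambda^{-3}\epsilon^{-6}$, and at least one of the following holds.
  - **(R1)** $\theta^2m\ge CL^4H^4$.
  - **(R2)** $\tau(|v\cdot x|\le s)\le Bs$ for all unit vectors $v$ and all $s>0$. Moreover $d\ge CL$, $\theta^2m\ge C\ell B^2H$ and $n\ge CH(d\log(2n)+\ell)$.
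  - **(R3)** $h\le h_0$, where $h_0>0$ may depend on the inputs, the initialization and the other parameters, but not on the labels.

Then with probability at least $1-\delta$, for all $\mathbf y\in[-1,1]^n$ and all $t\le H/h$,

$$\big\|\mathbf V^\top u_t-(I-h\Lambda)^t\,\mathbf V^\top u_0\big\|\le\epsilon. \tag{4.2}$$

If also $\theta\le c\epsilon/\sqrt\ell$, then $\|\mathbf V^\top u_t\|\le(1-h\lambda)^tn^{-1/2}\|\mathbf V^\top\mathbf y\|+2\epsilon$.

Case (R1) covers the whole setting of (1.1) with fewer samples and neurons. Its conclusion is also stronger, since (4.2) assigns each component its own rate. In cases (S), (R2) and (R3), the width is linear in the training time $H$. A distribution with density at most $B_0$ relative to the uniform one satisfies the first condition of (R2) with $B=B_0\sqrt d$.

**Corollary 4.2 (test residual).** In Theorem 4.1, let $y_i=f^*(x_i)$ for a fixed $f^*$ with $|f^*|\le1$, and let $z_t=(\langle f^*-\hat y_{W_t},\phi_k\rangle_{L^2(\tau)})_{k\le r}$. Suppose also that $n\ge C\ell Hrd\log(nmd)/(\delta\epsilon)^2$. Then with probability at least $1-2\delta$,

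$$\|z_t-(I-h\Lambda)^tz_0\|\le3\epsilon\qquad\text{for all }t\le H/h.$$

### 4.2 Lower Bounds on Sample Size and Width

**Theorem 4.3.** There are absolute constants $c,C,s_0$ with the following property. Let $\sigma$ be ReLU, $h\in(0,1]$, and $N\ge C$ even. Let $\tau$ be uniform on the signed basis vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_N$, with labels $f^*(\pm\mathbf e_i)=(-1)^i$. Take $r=N+1$, so that $\lambda_r=3/(4N)$. Suppose that $n\ge CN\log N$, $\theta\le c\sqrt{N/n}$, and $m$ is sufficiently large. Then at $T=\lceil s_0N/h\rceil$, with probability at least $3/4$,

$$\|\mathbf V^\top u_T\|\ge2(1-h\lambda_r)^Tn^{-1/2}\|\mathbf V^\top\mathbf y\|+c\sqrt{N/n}.$$

Here $\mathcal N\asymp N\asymp1/\lambda$. So for $\epsilon\ll(\log N)^{-1/2}$, condition (4.1) is optimal up to logarithms, even for the weaker conclusion (1.1).

**Theorem 4.4.** There are absolute constants $\epsilon_0,n_0,C$ with the following property. Let $h=1$, and let $\sigma$ be ReLU or the smooth activation $z/\sqrt2$. Fix $\theta\in(0,\epsilon_0/100]$. For every sufficiently large $m$, there is a two-point distribution on $\mathbb S^1$ with labels $\pm1$, $\phi_1\equiv1$ and $\lambda_1-\lambda_2\ge1$, such that for $r=1$ and every $n\ge n_0$, with probability at least $0.9$,

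$$n^{-1/2}|\mathbf V^\top\mathbf y|\le\frac{\epsilon_0}8,\qquad|\mathbf V^\top u_0|\le\frac{\epsilon_0}4,\qquad\max_{t\le C\theta^2m}|\mathbf V^\top u_t|>\epsilon_0 .$$

Thus (1.1) and (4.2) both fail with $\epsilon=\epsilon_0/2$ within $C\theta^2m$ steps. By a union bound over $t$, no version of (1.1) with polylogarithmic dependence on $1/\delta$ can hold at $h=1$ with width $\tilde O(T^{p})$ for $p<1$. For fixed $\theta$, this matches case (S) up to logarithms.

### 4.3 Convergence for Uniformly Distributed Data

**Corollary 4.5.** Let $\sigma$ be ReLU and $\tau$ uniform. Let $r$ count the eigenvalues that are at least the eigenvalue of the spherical harmonics of even degree $k\ge2$. If either $d$ or $k$ is fixed, then (4.1) can be replaced by $n\ge C'\ell^4r\epsilon^{-2}$, where $C'$ depends only on the fixed parameter.

The sample size is therefore linear in the number of components learned. The condition for (1.1) is at least quadratic in it.

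## 5 Conclusion

Spectral bias on the training set needs $\tilde\Theta(\lambda^{-1}\epsilon^{-2})$ samples in the worst case, and no eigengap. For smooth activations at $h=1$, it lasts $\tilde\Theta(m)$ steps in the worst case. For ReLU we proved the same $O(m)$ limit, and a linear duration under (R2) or (R3). Whether constant-step ReLU training has a linear duration for every distribution remains open. We also do not claim that the powers of $\lambda$ and $\epsilon$ in the width are optimal, or that Theorem 4.4 extends to small $h$.

## Appendix A: A Review of Concentration Inequalities

**Fact A.1** (Tropp, 2015, Chapter 7; Minsker, 2017). Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq A$. For $s\ge\|A\|^{1/2}+b$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le C\,\frac{\operatorname{tr}A}{\|A\|}\exp\Big(-\frac{s^2}{2\|A\|+2bs/3}\Big).$$

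**Fact A.2** (Pinelis and Sakhanenko, 1986). Let $Z_1,\dots,Z_m$ be i.i.d. in a Hilbert space, with $\mathbb Ee^{\|Z_1\|/b}\le2$ and $m\ge\log(2/\delta)$. With probability at least $1-\delta$, their average is within $Cb\sqrt{\log(2/\delta)/m}$ of $\mathbb EZ_1$.

**Fact A.3** (relative VC bound; Boucheron et al., 2005, Theorem 5.1). With probability at least $1-\delta$, every slab $E=\{x:|v\cdot x|\le s\}$ has empirical measure at most $2\tau(E)+C(d\log(2n)+\log(2/\delta))/n$.

## Appendix B: Proof of Main Theorems

### B.1 Proof of Theorem 4.1

Give the parameter space the norm $\|W\|^2=m^{-1}\sum_j(a_j^2+\|w_j\|^2)$. Let $J(W)$ be the Jacobian of $W\mapsto\alpha^{-1}n^{-1/2}(\hat y_W(x_i))_i$, computed with our convention for $\sigma'$. Write

$$J_t=J(W_t),\qquad\bar J_t=\int_0^1J(W_t+s\Delta W_t)\,ds,\qquad g_t=J_t^*u_t .$$

The fundamental theorem of calculus gives, also for ReLU,

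$$\Delta W_t=(h/\alpha)\,g_t,\qquad u_{t+1}=u_t-h\bar J_tJ_t^*u_t. \tag{B.1}$$

Let $K=n^{-1}(\kappa(x_i,x_k))_{i,k}$, so that $0\preceq K\preceq\frac32I$. Set

$$U=C_0\sqrt\ell,\quad\omega=\frac{10U\sqrt H}{\alpha},\quad\epsilon'=\frac{c_0\epsilon}U,\quad\mu=\frac\lambda{C_1\ell},\quad k_0=\Big\lceil\frac1{h\mu}\Big\rceil .$$

We choose $C_0$ large, then $c_0$ small, then $C_1$ so large that $(1-h\lambda)^{k_0}\le e^{-C_1\ell}\le\epsilon'$. The constant in Theorem 4.1 is chosen last. Note that $hk_0\mu\le2$ and $\|I-h\Lambda\|\le1-h\lambda$.

The first lemma handles sampling. It is the only one that uses (4.1).

**Lemma B.1.** With probability at least $1-\delta/2$, we have $\|\mathbf V\|\le2$ and

$$\|\mathbf V^\top(I-hK)^k-(I-h\Lambda)^k\mathbf V^\top\|\le\epsilon'\qquad\text{for all }k\le k_0.$$

**Lemma B.2.** With probability at least $1-\delta/4$, the following hold.

(a) $\|J_0J_0^*-K\|\le\epsilon'\mu$.

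(b) $\|J(W)-J_0\|^2\le\epsilon'^2\mu$ whenever $\|W-W_0\|\le\omega$. For ReLU, the left side is also at most $CL\omega^{2/3}$.

(c) At initialization, $m^{-1}\sum_ja_j^2\le2$, $\max_ja_j^2\le CL$ and $n^{-1/2}\|\hat{\mathbf y}\|\le C\theta\sqrt\ell$. Hence $\|u_0\|\le U$. Under (R2), also $\|w_j\|>|a_j|$ for all $j$.

The next lemma controls the whole trajectory, and the last linearizes a short window of it.

**Lemma B.3.** Assume the event of Lemma B.2 and, under (R2), that of Fact A.3 with confidence $\delta/4$. Then $\|W_t-W_0\|\le\omega/2$ and $\|u_t\|\le2U$ for all labels and all $t\le H/h$.

**Lemma B.4.** On the same events, $\|u_{s+k}-(I-hK)^ku_s\|\le C\epsilon'U$ whenever $k\le k_0$ and $s+k\le H/h$. The constant does not depend on $c_0$ or $C_1$.

*Proof of Theorem 4.1.* By Lemmas B.1, B.3 and B.4,

$$\|\mathbf V^\top u_{s+k}-(I-h\Lambda)^k\mathbf V^\top u_s\|\le C\epsilon'U\qquad(k\le k_0).$$

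If $t\le k_0$, take $s=0$. If $t>k_0$, take $k=k_0$ and $s=t-k_0$. In that case both $(I-h\Lambda)^{k_0}\mathbf V^\top u_s$ and $(I-h\Lambda)^t\mathbf V^\top u_0$ have norm at most $4\epsilon'U$. Either way, the left side of (4.2) is at most $Cc_0\epsilon\le\epsilon$. The last claim follows from Lemma B.2(c) and $\|\mathbf V\|\le2$. ∎

### B.2 Proof of Corollaries 4.2 and 4.5

*Proof of Corollary 4.2.* Let $\phi=(\phi_k)_{k\le r}$. For a scalar or vector function $g$, put

$$\mathcal Dg=\frac1n\sum_i\phi(x_i)\otimes g(x_i)-\mathbb E_\tau[\phi\otimes g].$$

Then $\mathbf V^\top u_t-z_t=\mathcal D(f^*-\hat y_{W_t})$, and it suffices to bound this by $\epsilon$ for all $t$. Write $(a^0,w^0)$ for initial values and $w^s=w^0+s(w-w^0)$. Then

$$a\sigma(w\cdot x)-a^0\sigma(w^0\cdot x)=(a-a^0)\sigma(w^0\cdot x)+a\int_0^1\sigma'(w^s\cdot x)\,x\cdot(w-w^0)\,ds .$$

By Lemma B.3 and Cauchy–Schwarz, $\|\mathcal D(f^*-\hat y_{W_t})\|\le Z_0+\alpha\omega(Z_1+2Z_2)$, where

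$$Z_0=\|\mathcal D(f^*-\hat y_{W_0})\|,\quad Z_1^2=\frac1m\sum_j\|\mathcal D\sigma(w_j^0\cdot x)\|^2,\quad Z_2=\sup_w\|\mathcal D(\sigma'(w\cdot x)x)\|_F .$$

Outside an event of probability $\delta/2$, the supremum may be restricted to $\|w\|\le C\sqrt{d+m}$. Since $\mathbb E\|\phi\|^2=r$, a variance computation gives $\mathbb EZ_0^2,\ \mathbb EZ_1^2\le Cr/n$.

For $Z_2$, symmetrize and condition on the sample. The vectors $(\sigma'(w\cdot x_i))_i$ have a $1/n$-net in the maximum norm of log-cardinality $Cd\log(nmd)$. This follows from Sauer's lemma for ReLU and from a net in $w$ for smooth $\sigma$. At each net point, the norm of the Rademacher sum is sub-Gaussian with scale $Cn^{-1}(\sum_i\|\phi(x_i)\|^2)^{1/2}$. Hence $\mathbb EZ_2\le C\sqrt{rd\log(nmd)/n}$. Since $\alpha\omega\le C\sqrt{\ell H}$, Markov's inequality finishes the proof. ∎

*Proof of Corollary 4.5.* Let $\mu_l$ and $N(d,l)$ be the eigenvalue and multiplicity of degree $l$. The addition formula gives $\mathcal N=\sum_lN(d,l)\mu_l/(\mu_l+\lambda)$.

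For fixed $d$, we have $\mu_l\asymp l^{-d-1}$ for even $l\ge2$ and $\mu_l=0$ for odd $l\ge3$ (Bietti and Mairal, 2019, Proposition 5). Since $N(d,l)\asymp l^{d-1}$, we get $\mathcal N\lesssim k^d\asymp r$.

For fixed even $k$, we have $\mu_k\asymp d^{-k}$ (see Ghorbani et al., 2021). So $\mathcal N\le3/(2\lambda)\lesssim N(d,k)\le r$. ∎

### B.3 Proof of Theorem 4.3

Put $\beta=3/4-1/\pi$. The values of $\kappa$ in Section 3.3 give three eigenspaces:

- the constants, with eigenvalue $1/\pi+\beta/N$;
- the odd functions, with eigenvalue $3/(4N)$;
- the even functions of mean zero, with eigenvalue $\beta/N$.

**Kernel dynamics.** We first study $\tilde u_t=n^{-1/2}(I-hK)^t\mathbf y$. Write its unnormalized value at $\pm\mathbf e_i$ as $v_i\pm o_i$. Let $p_i^\pm$ be the empirical masses, and define

$$P_i=p_i^++p_i^-,\quad D_i=p_i^+-p_i^-,\quad A_i=P_io_i+D_iv_i,\quad E_i=P_iv_i+D_io_i,\quad G=\sum_iE_i.$$

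Then $\|\mathbf V^\top\tilde u_t\|^2=G^2+N\sum_iA_i^2$, and

$$\Delta o_i=-\tfrac34hA_i,\qquad\Delta v_i=-h(\beta E_i+G/\pi),\qquad o_i(0)=0,\quad v_i(0)=(-1)^i.$$

Let $\nu=N^{-1}+N\max_i\max\{|P_i-1/N|,|D_i|\}$. By Bernstein's inequality, with probability $0.99$, $\nu$ is below any prescribed constant once $C$ is large. In particular $\|\mathbf V\|\le2$.

Since $\|\tilde u_t\|\le1$, both $\sum_i|A_i|$ and $\sum_i|E_i|$ are at most $1$. Therefore

$$\Delta G=-h(1/\pi+\beta/N)G+O(h\nu/N),\qquad |G(0)|\le\nu.$$

It follows that $h\sum_{t<T}|G(t)|=O(\nu)$, where the implied constants now depend on $s_0$. With $s=ht/N$, Gronwall's inequality gives $(-1)^iv_i=e^{-\beta s}+O(\nu)$.

Next, $o_i=-(-1)^iND_i\chi_i$, where $\chi_i(0)=0$ and $\Delta\chi_i=\frac{3h}{4N}((-1)^iv_i-NP_i\chi_i)$. Hence $\chi_i=\frac{3\pi}4(e^{-\beta s}-e^{-3s/4})+O(\nu)$, and

$$A_i=(-1)^iD_i\Big[\tfrac{3\pi}4e^{-3s/4}-\big(\tfrac{3\pi}4-1\big)e^{-\beta s}+O(\nu)\Big].$$

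As $\beta<3/4$, we can fix $s_0$, and then a bound on $\nu$, so that the bracket has modulus at least $4e^{-3s_0/4}$ at time $T$. Put $D^2=N\sum_iD_i^2$. Then

$$\|\mathbf V^\top\tilde u_T\|-2(1-h\lambda_r)^T\|\mathbf V^\top\tilde u_0\|\ge2e^{-3s_0/4}\,(D-|G(0)|).$$

Now $D^2/N=\|n^{-1}\sum_kx_k\|^2$ has mean $1/n$ and variance at most $2/(n^2N)$, while $\mathbb EG(0)^2=1/n$. So $D-|G(0)|\ge\frac12\sqrt{N/n}$ with probability $0.9$.

**The network.** Apply Lemmas B.2–B.4 in case (R1), with $\delta=0.01$ and an auxiliary accuracy so small that $k_0\ge T$. For large $m$, they make $\|u_T-(I-hK)^Tu_0\|$ as small as we wish. Finally, $\mathbb E\|u_0-\tilde u_0\|^2=\theta^2\le c^2N/n$. Markov's inequality completes the proof for small $c$. ∎

### B.4 Proof of Theorem 4.4

We treat ReLU first. The notation introduced here is local to this proof and its two lemmas. Constants $C$ do not depend on $\epsilon_0$, which is chosen small at the end, and $o(1)$ refers to $m\to\infty$. Put

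$$M=2e^{12},\quad\rho_0=\frac1{10M},\quad\rho=\frac{\rho_0}\alpha,\quad\gamma=\sqrt{1-\rho^2},\quad T=\Big\lfloor\frac{5\alpha^2}{\rho_0}\Big\rfloor .$$

Let $\tau$ be uniform on $x_\pm=(\gamma,\pm\rho)$, with labels $\pm1$. Then $\phi_1\equiv1$, $\lambda_1\to3/2$ and $\lambda_2\to0$. Let $p_\pm$ be the empirical masses and $e_\pm$ the residuals, and set

$$R=p_+e_++p_-e_-=\mathbf V^\top u,\qquad S=p_+e_+-p_-e_- .$$

By Chebyshev's inequality, with probability $0.96$, the quantities $|p_+-p_-|$ and $|\hat y_{W_0}(x_\pm)|$ are at most $\epsilon_0/8$. This gives the first two claims. From now on, fix a sample with $|p_+-p_-|\le\epsilon_0/8$.

Write a neuron as $(a,b,q)$, with $w=(b,q)$. Call it *on*, *split* or *off* if two, one or none of the numbers $\gamma b\pm\rho q$ are positive. An off neuron never moves. An on neuron obeys

$$\Delta a=\xi b+\zeta q,\quad\Delta b=\xi a,\quad\Delta q=\zeta a,\qquad\text{where }\xi=\gamma R/\alpha,\quad\zeta=\rho_0S/\alpha^2. \tag{B.2}$$

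A split neuron has $0<\gamma b+\rho|q|\le2\rho|q|$. With $s=\operatorname{sign}q$ and $F=(R+sS)/2$, it obeys

$$\Delta a=F(\gamma b+\rho|q|)/\alpha,\qquad\Delta(b,q)=(Fa/\alpha)(\gamma,s\rho). \tag{B.3}$$

Call a neuron *bulk* if initially $b>\alpha^{-0.9}$, and *border* if initially $|b|\le\alpha^{-0.9}$. Define

$$G=\frac1m\sum_{\text{bulk}}(a,b,q)^\top(a,b,q)=\begin{pmatrix}A&X&Z\\X&B&Y\\Z&Y&Q\end{pmatrix},\qquad\Gamma=A+B .$$

Since $\mathbb EY_0^2\le2\theta^2/\alpha^2$, the following hold together with probability $0.98$ for large $m$:

- all initial coordinates have modulus at most $\log m$;
- there are $N_b\le m\alpha^{-0.9}=\theta^{-2}\alpha^{1.1}$ border neurons;
- $G_0=\mathrm{diag}(\frac12,1,1)+o(1)$ and $|Y_0|\le1/\alpha$.

All neurons that are neither bulk nor border are then off. Let $\mathcal A$ be the event that these statements hold and that $|R_t|\le\epsilon_0$ for all $t\le T$. We must show that $\mathbb P(\mathcal A)\to0$.

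**Lemma B.5.** On $\mathcal A$, the following hold up to time $T$.

(a) All bulk neurons are on, $\|G\|\le C$, and $S\in[0.8,1.2]$. Moreover $\Gamma_t=\frac32\cosh^2\psi_t+O(\sqrt{\epsilon_0})$, where $\psi_t=\sum_{k<t}\zeta_k$.

(b) $|\sum_{t\in I}R_t|\le C$ for every time interval $I$.

(c) Border neurons satisfy $|a|,|q|\le\log^2m$ and $|b|\le3\alpha^{-0.9}$.

(d) Let $N_t=(a_t^2+q_t^2)^{1/2}$ for a border neuron, and let $N$ be its value when the neuron is first split. From that time on, $N/C\le N_t\le CN$ and $|b_t|\le CN/\alpha$.

**Lemma B.6.** On $\mathcal A$, each border neuron changes its activation pattern at most $C\log\alpha$ times.

*Proof of Theorem 4.4.* Condition on which neurons are bulk and which are border.

**Step 1: reducing the dimension.** On $\mathcal A$, all bulk neurons undergo the same linear maps and affect the outputs only through $G$. Replace them by three fictitious neurons that are always on. These are the rows of $OG_0^{1/2}$, where $O$ is an independent Haar orthogonal matrix. Append the border neurons, scaled by $m^{-1/2}$. This gives a state $z\in\mathbb R^D$ with $D=9+3N_b$. On $\mathcal A$ it reproduces the outputs exactly, and $\|z_t\|\le C$.

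We bound the density of $z_0$. The conditional density of a bulk neuron is at most three times a Gaussian density. The $3\times3$ Wishart density with four degrees of freedom is bounded. Conditioning on all but four bulk neurons, we see that $G_0$ has a density $f\le Cm^6$. The density of $OG_0^{1/2}$ at a matrix with Gram matrix $G$ is a constant times $(\det G)^{1/2}f(G)$. Each scaled border neuron has density at most $m^3$. So $z_0$ has density at most $m^{CD}$ on $\{\|z\|\le C\}$.

**Step 2: one iteration.** For a fixed activation pattern, the outputs are $\alpha\mathcal Q_\pm(z)$. Here $\mathcal Q_\pm$ are quadratic forms whose Hessians have trace zero and norm at most $1$. One iteration is the polynomial map

$$\Psi(z)=z+\alpha^{-1}\sum_\pm p_\pm e_\pm(z)\nabla\mathcal Q_\pm(z),\qquad e_\pm(z)=\pm1-\alpha\mathcal Q_\pm(z).$$

Its derivative is $\mathbf F+\mathbf E$, where

$$\mathbf F=I-\sum_\pm p_\pm\nabla\mathcal Q_\pm\nabla\mathcal Q_\pm^\top,\qquad\mathbf E=\alpha^{-1}\sum_\pm p_\pm e_\pm\nabla^2\mathcal Q_\pm .$$

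At a state reached on $\mathcal A$, Lemma B.5 shows that the two gradients differ by $o(1)$ and have squared norm $\Gamma_t+o(1)$. So $\mathbf F$ has eigenvalues $1-\Gamma_t+o(1)$, $1-o(1)$, and otherwise $1$. In particular, $\|\mathbf F^{-1}\|\le3$ and $\mathbf F^{-1}-I$ has rank at most two.

Since $\operatorname{tr}\mathbf E=0$ and $\|\mathbf E\|\le C/\alpha$,

$$\log|\det(I+\mathbf F^{-1}\mathbf E)|\ge\operatorname{tr}(\mathbf F^{-1}\mathbf E)-D\|\mathbf F^{-1}\mathbf E\|^2\ge-C/\alpha-CD/\alpha^2=-o(1).$$

For small $\epsilon_0$, it follows that $|\det\Psi'|\ge0.4\cosh^2\psi_t\ge e^{2\psi_t}/10$.

The map $\Psi$ is also injective on the states reached on $\mathcal A$ with this pattern. Each such state moves by at most $C/\alpha$, so two states $z,z'$ with the same image are within $C/\alpha$ of each other. On the segment between them, $e_\pm=O(1)$ and $\Psi'=\mathbf F(z)+O(1/\alpha)$. Thus $0=\|\Psi(z)-\Psi(z')\|\ge\|z-z'\|/4$.

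**Step 3: counting histories.** Fix a sequence of $T$ activation patterns, and consider the initial states that follow it on $\mathcal A$. The composed map sends them injectively into $\{\|z\|\le C\}$. Since $\psi_t\ge0.8\rho_0t/\alpha^2$, its Jacobian determinant has modulus at least

$$\exp\big(T(4-\log10-o(1))\big)\ge e^T.$$

These initial states therefore have volume at most $C^De^{-T}$. By Lemma B.6, at most $(4T)^{CN_b\log\alpha}$ sequences occur. Hence

$$\mathbb P(\mathcal A)\le(4T)^{CN_b\log\alpha}\,m^{CD}\,e^{-T}=e^{o(\alpha^2)-T}\to0 .$$

**The activation $z/\sqrt2$.** Declare every neuron bulk, normalize $G$ by $1/(2m)$, and replace $\alpha$ by $\sqrt2\alpha$. The recursion (B.2), the outputs as functions of $G$, and the limit of $G_0$ are unchanged. There are no border neurons, so the same proof applies with a single pattern. ∎

## Appendix C: Proof of Lemmas in Appendix B

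### C.1 Proof of Lemma B.1

Let $\varphi(x)=(\sqrt{\lambda_i}\phi_i(x))_{i\ge1}$, and let $\Phi$ have columns $n^{-1/2}\varphi(x_i)$. Put $\hat\Sigma=\Phi\Phi^*$ and $\Sigma=\mathbb E\hat\Sigma=\mathrm{diag}(\lambda_i)$. If $P$ selects the first $r$ coordinates, then $K=\Phi^*\Phi$ and $\mathbf V^\top=\Lambda^{-1/2}P\Phi$. Define

$$D=(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}.$$

Apply Fact A.1 to $nD$, with $b=\mathcal N$ and $A=n\mathcal N\,\Sigma(\Sigma+\lambda)^{-1}$. Here $n\mathcal N/2\le\|A\|\le n\mathcal N$ and $\operatorname{tr}A/\|A\|\le3/\lambda$. By (4.1), with probability $1-\delta/2$ we have $\|D\|\le\nu:=c\epsilon'/\ell$, for a constant $c$ as small as we wish.

On this event, $\|\mathbf V^\top\mathbf V-I\|\le2\nu$ and $\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)$. Moreover,

$$E:=\mathbf V^\top K-\Lambda\mathbf V^\top=\big[\Lambda^{-1/2}P(\Sigma+\lambda)^{1/2}\big]\,D\,(\Sigma+\lambda)^{1/2}\Phi .$$

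The bracket has norm at most $\sqrt2$, and $\|(\Sigma+\lambda)^{1/2}\Phi v\|^2\le2v^\top(K^2+\lambda K)v$. Therefore $\|Ev\|\le2\nu\|(K+\lambda)v\|$ for all $v$. Telescoping gives

$$\mathbf V^\top(I-hK)^k-(I-h\Lambda)^k\mathbf V^\top=-h\sum_{i<k}(I-h\Lambda)^{k-1-i}E(I-hK)^i .$$

For $x\in[0,3/2]$ we have $x|1-hx|^i\le C/(1+hi)$. So the norm of the right side is at most

$$2\nu h\sum_{i<k_0}\Big(\lambda+\frac C{1+hi}\Big)\le C\nu\ell\le\epsilon'.\qquad∎$$

### C.2 Proof of Lemma B.2

Condition on the inputs. The matrix $J_0J_0^*$ is an average of $m$ i.i.d. positive semidefinite matrices with mean $K$. Their traces are at most $a_j^2+n^{-1}\sum_i\sigma(w_j\cdot x_i)^2$, which is sub-exponential with constant scale. Fact A.2 gives $\|J_0J_0^*-K\|_F\le C\sqrt{\ell/m}$. Both (S) and (R) imply $m\ge C\ell^4\lambda^{-2}\epsilon^{-2}$, which proves (a).

Given the $w_j$, the vector $n^{-1/2}\hat{\mathbf y}$ is centered Gaussian. Its total variance is $\theta^2(mn)^{-1}\sum_{i,j}\sigma(w_j\cdot x_i)^2$, which is at most $2\theta^2$ by Fact A.2. All of (c) now follows from Gaussian and chi-square tail bounds.

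For any two parameter vectors, the bound $|\sigma'|\le1$ gives

$$\|J(W')-J(W)\|_F^2\le2\|W'-W\|^2+\frac2{mn}\sum_{i,j}a_j^2\big(\sigma'(w_j'\cdot x_i)-\sigma'(w_j\cdot x_i)\big)^2. \tag{C.1}$$

Take $W=W_0$ and $\|W'-W_0\|\le\omega$. For smooth $\sigma$, the right side is at most $CL\omega^2$.

For ReLU, put $s=\omega^{2/3}\ge m^{-1/3}$. A pair $(i,j)$ contributes only if $|w_j\cdot x_i|\le s$ or $\|w_j'-w_j\|>s$. By a Chernoff bound over $j$, pairs of the first kind form a fraction at most $2s+C\ell/m\le Cs$. Pairs of the second kind form a fraction at most $\omega^2/s^2=s$. So the right side of (C.1) is at most $CL\omega^{2/3}$.

In both cases, the width condition makes the bound at most $\epsilon'^2\mu$. ∎

### C.3 Proof of Lemma B.3

Suppose that $W_t$ and $W_{t+1}$ lie within $\omega$ of $W_0$. Then $\|J_t\|^2,\|\bar J_t\|^2\le1.6$. With $b_t=\|(\bar J_t-J_t)^*u_t\|$, equation (B.1) gives

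$$\|u_{t+1}\|^2\le\|u_t\|^2-0.4h\|g_t\|^2+2hb_t\|g_t\|\le\|u_t\|^2-0.2h\|g_t\|^2+5hb_t^2. \tag{C.2}$$

Assume the lemma up to time $t$, where $h(t+1)\le H$. Then $\|\Delta W_t\|\le3U/\alpha\le\omega/2$, so (C.2) applies at all times $k\le t$. In cases (S), (R1) and (R2), we show below that

$$5b_k^2\le0.1\|g_k\|^2+U^2/H\qquad(k\le t). \tag{C.3}$$

Summing (C.2) then gives $\|u_{t+1}\|^2+0.1h\sum_{k\le t}\|g_k\|^2\le2U^2$. By Cauchy–Schwarz, $\|W_{t+1}-W_0\|\le U\sqrt{20H}/\alpha\le\omega/2$, which closes the induction.

**Case (S).** At time $k$ we have $\max_ja_j^2\le CL+2m\omega^2\le C(L+U^2H/\theta^2)$. By (C.1),

$$b_k^2\le CU^2(L+U^2H/\theta^2)\|g_k\|^2/\alpha^2\le\|g_k\|^2/50.$$

**Case (R1).** By Lemma B.2(b), $b_k^2\le CU^2L\omega^{2/3}\le U^2/(5H)$.

**Case (R2).** For one neuron, put $v=\frac h{\alpha n}\sum_ie_i\sigma'(w\cdot x_i)x_i$, so that $\|v\|\le2U/\alpha<1$. Then $\Delta w=av$ and $\Delta a=w\cdot v$. Hence

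$$\|w+\Delta w\|^2-(a+\Delta a)^2\ge(1-\|v\|^2)(\|w\|^2-a^2).$$

So the inequalities $\|w_j\|>|a_j|$ persist during training.

Within a step, neuron $j$ can change its activation at $x_i$ only if $|w_j\cdot x_i|\le\|\Delta w_j\|$. By Fact A.3, this happens for a fraction at most $2B\|\Delta w_j\|/\|w_j\|+C(d\log(2n)+\ell)/n$ of the inputs. Insert this in (C.1), and use $a_j^2/\|w_j\|\le|a_j|$ and $m^{-1}\sum_ja_j^2\le4$. We obtain

$$b_k^2\le CU^2\Big(\frac{\|g_k\|^2}{\alpha^2}+\frac{B\|g_k\|}\alpha+\frac{d\log(2n)+\ell}n\Big).$$

The middle term is at most $\|g_k\|^2/100+CU^4B^2/\alpha^2$. So (R2) implies (C.3).

**Case (R3).** Suppose that no $h_0$ works. Take step sizes tending to zero, with labels for which the lemma fails, and stop each run at its first failure. In the time variable $s=ht$, the interpolated paths are uniformly Lipschitz.

Along a subsequence, the labels converge, the failure times converge to some $s^*\le H$, and the paths converge uniformly to a path $W(s)$. The activation indicators converge weak-$*$ to functions with values in $[0,1]$. These equal $\sigma'(w_j\cdot x_i)$ wherever $w_j\cdot x_i\ne0$. If $J$ is built from these functions, then $\dot W=\alpha^{-1}J^*u$ almost everywhere on $[0,s^*]$.

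A Lipschitz function has derivative zero almost everywhere on its zero set. Hence $\dot u=-\alpha J\dot W$ almost everywhere, and $\frac d{ds}\|u\|^2=-2\alpha^2\|\dot W\|^2$. Thus $\|u(s^*)\|\le U$ and $\|W(s^*)-W_0\|\le\omega/10$. This contradicts the failures. ∎

### C.4 Proof of Lemma B.4

Let $A=(K+\mu)^{1/2}$. By Lemma B.2, $\|J_0^*v\|\le\|Av\|$ and $\|(J-J_0)^*v\|\le\epsilon'\|Av\|$ for $J\in\{J_t,\bar J_t\}$. Consequently,

$$|v^\top(\bar J_tJ_t^*-K)v'|\le4\epsilon'\|Av\|\,\|Av'\|. \tag{C.4}$$

Sum (C.2) over the window, using $b_t^2\le16\epsilon'^2\mu U^2$ and $hk\mu\le2$. This gives $h\sum_{i<k}\|g_{s+i}\|^2\le CU^2$. Also $\|Au_t\|^2\le2\|g_t\|^2+4\mu\|u_t\|^2$. Therefore

$$h\sum_{i<k}\|Au_{s+i}\|^2\le CU^2.$$

For $x\in(0,3/2]$ we have $hx\sum_{i\ge0}(1-hx)^{2i}=1/(2-hx)\le2$. So every unit vector $v$ satisfies

$$h\sum_{i<k}\|A(I-hK)^iv\|^2\le4.$$

Finally, (B.1) gives

$$v^\top\big(u_{s+k}-(I-hK)^ku_s\big)=-h\sum_{i<k}\big((I-hK)^{k-1-i}v\big)^\top(\bar J_{s+i}J_{s+i}^*-K)\,u_{s+i}.$$

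Apply (C.4) and Cauchy–Schwarz. ∎

### C.5 Proof of Lemma B.5

We use induction on time. Assume that up to time $t<T$ all bulk neurons are on, (c) holds, and

$$A,B,Q\le M,\qquad\Gamma\ge1.3,\qquad|Y|\le\epsilon_0^{-1/2}/\alpha .$$

The estimates below hold through time $t+1$ and restore these hypotheses. We repeatedly use $T\le C\alpha^2$.

**The bulk.** By (c), the border neurons contribute $O(\alpha^{-0.8}\log^2m)$ to each output. So $\hat y(x_\pm)=\alpha\gamma X\pm\rho_0Z+o(1)$. With $p=p_+-p_-$,

$$R=p(1-\rho_0Z)-\alpha\gamma X+o(1),\qquad S=1-\rho_0Z-p\alpha\gamma X+o(1).$$

Since $|\rho_0Z|\le0.1$, we get $|X|\le3\epsilon_0/\alpha$ and $S\in[0.8,1.2]$. Also $|\xi|\le\epsilon_0/\alpha$. Expanding (B.2) gives

$$\Delta X=\xi\Gamma+\zeta Y+O(\alpha^{-3}),\qquad\Delta Y=\xi Z+O(\alpha^{-3}). \tag{C.5}$$

Up to errors $O(\sqrt{\epsilon_0}\,\alpha^{-2})$, it also gives

$$\Delta A=\Delta Q=2\zeta Z,\qquad\Delta Z=\zeta(A+Q),\qquad\Delta B=0.$$

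Hence, up to errors $O(\sqrt{\epsilon_0})$,

$$A+Q\pm2Z=\tfrac32e^{\pm2\psi},\qquad A-Q=-\tfrac12,\qquad B=1 .$$

This is the formula for $\Gamma$. Since $\psi\le6$, it also restores the bounds on $A,B,Q$ and $\Gamma$.

By (C.5) and $\Delta(Z/\Gamma)=O(\alpha^{-2})$, the increment of $Y-(Z/\Gamma)X$ is $O(\alpha^{-2}|Y|+\alpha^{-3})$. Gronwall's inequality gives $|Y|\le C/\alpha$, which restores the bound on $Y$. Now $\xi=\Delta X/\Gamma+O(\alpha^{-3})$, and summation by parts proves (b).

**A neuron while it is on.** Suppose that a neuron is on from time $t_0$. Let $\Xi_t=\sum_{t_0\le k<t}\xi_k$, which is $O(1/\alpha)$ by (b). Put $\tilde a=a-\Xi b$ and $\tilde b=b-\Xi a$. Then

$$\Delta\tilde a=\zeta q-\Xi_{t+1}\xi a,\qquad\Delta\tilde b=-\Xi_{t+1}(\xi b+\zeta q).$$

With $\tilde N=|\tilde a|+|q|$, it follows that

$$|\Delta\tilde N|\le C\alpha^{-2}(\tilde N+|\tilde b|/\alpha),\qquad|\Delta\tilde b|\le C\alpha^{-2}(\epsilon_0|\tilde b|+\tilde N/\alpha).$$

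Apply Gronwall's inequality to $\tilde N+|\tilde b|/\alpha$ and to $|\tilde b|+\tilde N/\alpha$, and then sum $\Delta\tilde b$. Up to and including the first time at which the neuron is no longer on,

$$N_t\le C(N_{t_0}+|b_{t_0}|/\alpha),\qquad|b_t-b_{t_0}|\le C(\epsilon_0|b_{t_0}|+N_{t_0}/\alpha). \tag{C.6}$$

For bulk neurons this gives $b_t\ge b_0/2\gg\rho|q_t|$, so they stay on. For border neurons it gives (c), with $N_t\le C\log m$, until they are first split.

**After the first split.** Let $N_t^*$ be the running maximum of $N_t$ from then on. At a split time, $|b|\le2\rho N_t$. By (B.3) and (C.6), applied from the most recent split time, $|b_t|\le CN_t^*/\alpha$ throughout. Both update rules now give

$$|\Delta a|+|\Delta q|\le C\alpha^{-2}(N_t+\epsilon_0N_t^*).$$

Gronwall's inequality yields $N_t^*\le CN$, and then $N_t\ge N/C-C\epsilon_0N$. For small $\epsilon_0$ this proves (d) and restores (c). ∎

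### C.6 Proof of Lemma B.6

Fix a border neuron that is split at some time. Any other border neuron changes pattern at most once. We follow the neuron from its first split until it turns off or time $T$ is reached.

In a split step, $sF\in[0.39,0.61]$, and both preactivations change with the sign of $aq$. So the neuron cannot jump from one split pattern to the other, and it can pass from split to on only when $aq>0$. It suffices to count *entries*, meaning passages from on to split.

**The product $\Pi=aq$ increases.** In an on step, (B.2) and Lemma B.5(d) give

$$\Delta\Pi=\zeta N_t^2+O(\epsilon_0N^2\alpha^{-2})\ge N^2/(C\alpha^2).$$

In a split step, $q\Delta a$ and $a\Delta q$ are nonnegative, and $|\Delta a\,\Delta q|\le C\alpha^{-2}(q\Delta a+a\Delta q)$. So in every step,

$$|q|\,|\Delta a|/C\le\Delta\Pi\le CN^2/\alpha^2.$$

After the first passage from split to on and one further step, we have $N^2/(C\alpha^2)\le\Pi\le CN^2$. From then on,

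$$\sum_t\frac{|\Delta a_t|}{|a_t|}\le C\sum_t\frac{\Delta\Pi_t}{\Pi_t}\le C\sum_t\Delta\log\Pi_t\le C\log\alpha .$$

These times can therefore be divided into $C\log\alpha$ intervals. On each interval, $a$ stays within a factor $2$ of some value $a^*$ and has total variation at most $|a^*|$.

**Each interval contains $O(1)$ entries.** On such an interval, $s=\operatorname{sign}q=\operatorname{sign}a$ is constant. Let $\varpi=\gamma b-s\rho q$ be the smaller preactivation. Its increment is $(a/\alpha)(\gamma^2R-s\rho^2S)$ in an on step, and $(a/\alpha)F(\gamma^2-\rho^2)$ in a split step. The second expression exceeds the first by at least $|a|/(5\alpha)$.

Just after an entry, $|\varpi|\le C|a^*|/\alpha$, because $\varpi$ has just crossed zero. Now sum the first expression over all steps between any two entries in the interval. By Lemma B.5(b), summation by parts and $\rho^2T\le C$, this sum is $O(|a^*|/\alpha)$. The excess from the split steps is therefore also $O(|a^*|/\alpha)$, so there are at most $C$ of them. Every entry is followed by a split step, and the lemma follows. ∎

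## References

- Allen-Zhu, Z., Li, Y. and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. *ICML*.
- Arora, S., Du, S., Hu, W., Li, Z. and Wang, R. (2019). Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*.
- Bietti, A. and Mairal, J. (2019). On the inductive bias of neural tangent kernels. *NeurIPS*.
- Boix-Adserà, E. and Littwin, E. (2023). Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
- Bowman, B. and Montúfar, G. (2022a). Implicit bias of MSE gradient optimization in underparameterized neural networks. arXiv:2201.04738.
- Bowman, B. and Montúfar, G. (2022b). Spectral bias outside the training set for deep networks in the kernel regime. arXiv:2206.02927.
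- Cao, Y., Fang, Z., Wu, Y., Zhou, D.-X. and Gu, Q. (2019). Towards understanding the spectral bias of deep learning. arXiv:1912.01198.
- Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*.
- Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
- Cohen, J., Kaur, S., Li, Y., Kolter, J. Z. and Talwalkar, A. (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. (2020). Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*.
- Du, S., Hu, W. and Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
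- Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*.
- Lee, J., Simchowitz, M., Jordan, M. and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters*.
- Nguyen, M. and Mücke, N. (2023). How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
- Pinelis, I. and Sakhanenko, A. (1986). Remarks on inequalities for large deviation probabilities. *Theory of Probability and its Applications*.
- Rahaman, N. et al. (2019). On the spectral bias of neural networks. *ICML*.
- Su, L. and Yang, P. (2019). On learning over-parameterized neural networks: a functional approximation perspective. *NeurIPS*.
- Tatikonda, S. and Mitter, S. (2004). Control under communication constraints. *IEEE Transactions on Automatic Control*.
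- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*.
- Yoo, G., Song, M. and Yun, C. (2025). Understanding sharpness dynamics in NN training with a minimalist example. arXiv:2506.06940.
- Zhou, J., Wang, P., Wagner, D., Lei, Y., Kloft, M. and Ying, Y. (2026). Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
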